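# Degree and Spectral Limits of Linear Link Prediction from Concatenated Bipartite Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a bipartite graph, *bipartite network embedding* (BNE) assigns a vector to each node. GEBE and other BNE methods are evaluated on link prediction by concatenating two such vectors and applying a linear classifier. This paper asks how far any embedding, of any dimension, can improve the results under this protocol, assuming that the two endpoints of a negative pair are sampled independently.

We determine the optimal error, 1 − AUC-ROC, within a factor of $e$ for every degree distribution. From the degrees of the test graph, we define an explicit quantity $J$. Every embedding has error at least $J/e$, while one-dimensional embeddings of suitable large graphs with the same degree distribution have error at most $J+o(1)$. When negatives are uniform and one side of the test graph is regular, we find the optimum exactly, whatever the degrees on the other side. We also prove a degree-based ceiling on AUC-PR, which is sharp when both sides are regular and negatives are uniform. Finally, if the test graph has normalized second singular value at most $\sigma$, no embedding beats a degree-based score in AUC-ROC by more than $O(\sigma\log(1/\sigma))$ as $\sigma\to0$, and this order is attained.

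**KEYWORDS:** Bipartite Graphs; Network Embedding; Link Prediction; Lower Bounds

## 1 INTRODUCTION

Bipartite graphs record interactions between two kinds of entities, such as users and items, and predicting unobserved interactions is a main use of BNE. Yang, Shi, Huang, and Xiao [15] evaluate their method GEBE on this task as follows. They hold out 40% of the edges, sample equally many non-edges, and classify a pair $(u,v)$ by logistic regression on the concatenation of its two embedding vectors. BiGI [4] likewise feeds the two vectors to a logistic regression. The best AUC-ROC scores in [15] range from 0.728 on Pinterest to 0.964 on Wikipedia, and very different methods often obtain nearly equal scores. It is natural to ask how much room is left for better embeddings.

A linear classifier on a concatenation scores the two nodes separately, which is known to restrict its expressive power [3, 9]. This observation alone does not determine how well such a classifier can rank. Existing ceilings for link prediction do not do so either, since they rely on pairs that a predictor cannot tell apart [7, 12] or on a generative model [5]. An embedding can distinguish all nodes, and the graph may follow no model. Degrees alone are known to give high scores on skewed graphs [1], but this does not bound what an embedding can add.

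We prove bounds that hold for every embedding, including one computed from the test edges. Throughout, negative pairs have independently sampled endpoints. Our contributions are as follows.

- For every degree distribution of the test graph, we show that the least error, over all graphs with that distribution and all embeddings, lies between $J/e$ and $J$. The quantity $J$ is an explicit function of the degrees and the sampling weights.
- We find this optimum exactly when, on one side, the sampling weights are proportional to the test degrees. This covers uniform sampling with one regular side.
- We bound AUC-PR for all degree distributions. For biregular test graphs, with uniform negatives and equal class sizes, the sharp ceilings are $2/3$ for AUC-ROC and $\ln 2$ for AUC-PR.
- We show that the largest gain over a degree-based score, among graphs with normalized second singular value at most $\sigma$, is $\Theta(\sigma\log(1/\sigma))$ as $\sigma\to0$.

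Proofs are collected in Appendix A.

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be the *test graph*, whose $m\ge1$ edges are the held-out edges. Let $d(\cdot)$ denote degree in $G$. A *positive* pair is drawn from the uniform distribution $\mathcal P$ on $E$, whose marginals are $p(u)=d(u)/m$ and $q(v)=d(v)/m$.

A *negative* pair is drawn from $\mathcal N=\mu\otimes\nu$, where $\mu$ and $\nu$ are distributions on $U$ and $V$ that are positive on non-isolated nodes. In the standard protocol, both are uniform. Practical samplers also reject true edges. If the rejection probability is $\rho$, this changes AUC-ROC by at most $\rho$. For uniform sampling, $\rho$ is the edge density, which is below 0.003 on all five link prediction datasets in [15].

**Notations.** We write $x_+=\max\{x,0\}$. Table 1 lists the main symbols.

**Table 1: Frequently used notations.**

| Notation | Description |
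|---|---|
| $\mathcal P,\ \mathcal N$ | Distributions of positive and negative pairs. |
| $p,q$ and $\mu,\nu$ | Their respective marginals. |
| $\mathrm{Err}(S)$ | One minus the AUC-ROC of score $S$. |
| $R(t)$ | False positive rate at recall $t$. |
| $f_U,f_V$ and $F_U,F_V$ | Degree profiles and their integrals. |
| $h,\ I,\ J$ | Quantities defined in Eq. (3). |

### 2.2 Additive and Static Scores

Let $\mathbf U[u]$ and $\mathbf V[v]$ be embedding vectors of any dimension. A linear classifier with weights $(\mathbf w_1,\mathbf w_2)$ ranks pairs by $\mathbf w_1\cdot\mathbf U[u]+\mathbf w_2\cdot\mathbf V[v]$. This is an *additive* score,

$$S(u,v)=a(u)+b(v). \tag{1}$$

Conversely, every additive score arises from a one-dimensional embedding. Optimizing over embeddings and linear classifiers is therefore the same as optimizing over Eq. (1).

Borrowing a term from [3], we call a score *static* if there is a linear order $\prec$ on $V$ such that $v'\prec v$ implies $S(u,v')\ge S(u,v)$ for every $u$. Additive scores are static. So is every score $\phi_u(b(v))$, where each $u$ has its own nondecreasing function $\phi_u$.

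### 2.3 Evaluation Metrics

Let $S^+$ and $S^-$ be the scores of independent positive and negative pairs. Then

$$\mathrm{Err}(S)=\Pr[S^+<S^-]+\tfrac12\Pr[S^+=S^-],\qquad \mathrm{AUC}(S)=1-\mathrm{Err}(S),$$

where AUC abbreviates AUC-ROC.

To define the curves, we break ties at random. Each sampled pair receives an independent uniform label $\xi\in[0,1]$, and the *keys* $(S,\xi)$ are compared lexicographically. The *recall* of a positive key is the probability that an independent positive key exceeds it. It is uniformly distributed on $[0,1]$.

Let $R(t)$ be the probability that a negative key exceeds the positive key of recall $t$. The function $R$ is nondecreasing. With $\gamma>0$ negatives per positive,

$$\mathrm{Err}(S)=\int_0^1R(t)\,dt,\qquad \text{AUC-PR}(S)=\int_0^1\frac{t}{t+\gamma R(t)}\,dt. \tag{2}$$

The experiments in [15] use $\gamma=1$.

### 2.4 Degree Profiles and the Optimal Error

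The *cost* of a non-isolated node is $c(u)=\mu(u)/p(u)$ or $c(v)=\nu(v)/q(v)$. Under uniform sampling, it is the average degree on that side divided by the node's degree.

Sort the non-isolated nodes of $U$ by increasing cost, and assign them consecutive subintervals of $[0,1]$ of lengths $p(u)$. The *profile* $f_U$ equals $c(u)$ on the interval of $u$. Put $F_U(t)=\int_0^tf_U$, and define $f_V,F_V$ in the same way. Under uniform sampling, $F_U(t)$ is the fraction of $U$, taken from the highest degrees down, that carries a fraction $t$ of the edges. Define

$$\begin{aligned}
h(t)&=f_U(t)\,F_V(1-t),\\
J&=\int_0^1\!\!\int_0^1\min\{h(s),h(t)\}\,ds\,dt,\\
I&=\int_0^1F_U(t)\,F_V(1-t)\,dt.
\end{aligned}\tag{3}$$

We call side $U$ *balanced* if $\mu=p$, in which case $f_U\equiv1$, and similarly for $V$. Under uniform sampling, balanced means regular.

A simple bipartite graph has the *same degree distribution* as $G$ if, for some $N\ge1$, its nodes are $N$ copies of each node of $G$, each with the original degree. Each copy receives $1/N$ of the original sampling weight, so the profiles are unchanged. Let $\mathrm{OPT}$ be the infimum of $\mathrm{Err}(S)$ over all such graphs and all additive scores $S$.

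## 3 RESULT OVERVIEW

**Theorem 3.1.** *For every test graph and every negative distribution $\mu\otimes\nu$,*

$$\max\{J/e,\ 2I\}\ \le\ \mathrm{OPT}\ \le\ J.$$

*If at least one side is balanced, then $\mathrm{OPT}=2I$.*

The lower bound applies to each individual graph, and it can be evaluated from the sorted degrees before any embedding is trained. The upper bound shows that no lower bound based only on the profiles can improve on it by more than a factor of $e$. It does not say that every graph with these degrees admits error $J$.

**Running Example.** Suppose that sampling is uniform, $U$ is regular, and the degrees on $V$ approach a power law with $F_V(t)=t^\beta$, where $\beta\ge1$. The best possible AUC then tends to

$$1-\frac{2}{(\beta+1)(\beta+2)}.$$

This is $2/3$ for regular $V$. It is $5/6$ for $\beta=2$, which corresponds to a degree density proportional to $d^{-3}$. If both sides follow the latter law, then $2I\to1/15$, so the limiting AUC is at most $14/15$.

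The difficulty is that both the wiring of the graph and the score are free. Section 4 shows that joining cheap nodes on one side to expensive nodes on the other is optimal up to a factor of $e$, even among static scores. Section 5 uses additivity to obtain the exact value when a side is balanced.

## 4 A GENERAL BOUND: ARBITRARY DEGREES

### 4.1 Construction

Fix an integer $L\ge1$ and put $n=Lm$. Let $\Delta$ be a common multiple of all nonzero products $d(u)d(v)$. We build a graph and a score in three steps.

1. **Blocks.** For $i=1,\dots,n$, let $u$ be the node whose interval contains the cell $(\frac{i-1}n,\frac in)$. Let $v$ be the node whose interval contains its reflection under $t\mapsto1-t$. Block $i$ consists of $\Delta/(d(u)d(v))$ disjoint bicliques, each on $d(v)$ new copies of $u$ and $d(u)$ new copies of $v$.
2. **Weights.** Let $f_i$ be the value of $f_U$ on cell $i$, and let $h_i=f_iF_V(1-\frac{i-1}n)$. Give the blocks distinct ranks $\mathrm{rk}(i)\in\{1,\dots,n\}$ in order of increasing $h_i$. Set $w_i=2^{-\mathrm{rk}(i)}$.
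3. **Scores.** On block $i$, set $a=-\sum_{s<i}w_s$ and $b=\sum_{s\le i}w_s$. Add $L\Delta$ copies of each isolated node, with value $-1$.

The prefix sums let a single additive score rank the blocks in any prescribed order.

**Theorem 4.1.** *The constructed graph has the same degree distribution as $G$, and its score has error at most $J+\|f_U\|_\infty\|f_V\|_\infty/n$.*

These graphs are disjoint unions of bicliques. Assigning a distinct unit vector in $\mathbb R^2$ to each biclique lets the dot product separate edges from non-edges perfectly. Their unavoidable error is thus caused by the form of the classifier.

### 4.2 Analysis

The lower bound has two steps. The first reduces the ranking problem to a product of three dependent variables.

**Lemma 4.2.** *For every static score $S$, there are random variables $\tau,x,y$, each uniform on $[0,1]$, such that $\mathrm{Err}(S)\ge\mathbb E[\tau f_U(x)F_V(y)]$.*

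The second step bounds this product under arbitrary dependence.

**Lemma 4.3.** *If $\tau,x,y$ are each uniform on $[0,1]$, with any joint distribution, then $\mathbb E[\tau f_U(x)F_V(y)]\ge J/e$.*

Together they give the following.

**Theorem 4.4.** *Every static score satisfies $\mathrm{Err}(S)\ge J/e$.*

The next result shows that the constant cannot be improved much, and that $I$ alone does not determine the order of the optimum.

**Proposition 4.5.** *Under uniform sampling, there is a sequence of degree distributions for which $\mathrm{OPT}\le(\frac12+o(1))J$ and $I=o(J)$.*

## 5 A SPECIALIZED BOUND: ADDITIVE SCORES

### 5.1 Bounds for Both Metrics

Take three edges $(u_i,v_i)$, with indices modulo 3. An additive score satisfies

$$\sum_iS(u_i,v_i)=\sum_iS(u_{i+1},v_{i+2}). \tag{4}$$

Hence some edge fails to outscore the pair formed from the other two edges. Weighting this event by node costs bounds every initial part of the ROC curve. Define

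$$R_0(t)=2\int_0^tF_U(t-y)f_V(y)\,dy.$$

**Theorem 5.1.** *For every additive score and every $t\in[0,1]$,*

$$\int_0^tR\ \ge\ \int_0^tR_0=2\int_0^tF_U(x)F_V(t-x)\,dx.$$

*Moreover,*

$$\mathrm{Err}(S)\ge2I,\qquad \text{AUC-PR}(S)\le\int_0^1\frac{t}{t+\gamma R_0(t)}\,dt.$$

**Corollary 5.2.** *If both sides are balanced, every additive score has $\mathrm{AUC}\le2/3$ and $\text{AUC-PR}\le\ln(1+\gamma)/\gamma$. On $n$ disjoint copies of a biclique, one score approaches both bounds as $n\to\infty$.*

### 5.2 Random Splits

A random split perturbs the degrees, and an embedding may exploit this. The following bound uses only statistics of the graph before the split.

**Corollary 5.3.** *Let an input graph have average degrees $\bar d_U$ and $\bar d_V$. Hold out a uniformly random subset containing a fraction $\eta$ of its edges. Let $\mu$ and $\nu$ be proportional to the input degrees. Then*

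$$\mathbb E\Big[\max_{S\text{ additive}}\mathrm{AUC}(S)\Big]\le1-\frac{(1-\delta)_+^3}{3},\qquad \delta=\frac12\sqrt{\frac{1-\eta}{\eta}}\left(\bar d_U^{-1/2}+\bar d_V^{-1/2}\right).$$

This covers uniform negatives on biregular inputs. It also covers the degree-corrected negatives of [1] on every input, up to the rejection term $\rho$. For example, the Orkut statistics in [15] and $\eta=0.4$ give a ceiling of about $0.80+\rho$ with degree-corrected negatives. The score reported there with uniform negatives is 0.95.

## 6 A SPECTRAL BOUND

The preceding bounds allow the most favorable wiring. We now use information about the actual wiring. Let $\mathbf W$ be the biadjacency matrix of $G$ without its isolated nodes, and let $\mathbf D_U,\mathbf D_V$ be the degree matrices. The *normalized singular values* are those of $\mathbf D_U^{-1/2}\mathbf W\mathbf D_V^{-1/2}$. The largest is 1.

The *degree score* is $S_0(u,v)=1/(c(u)c(v))$, with value 0 if an endpoint is isolated. Under uniform sampling, it ranks pairs by $d(u)d(v)$.

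**Theorem 6.1.** *If the second normalized singular value is at most $\sigma\in(0,1]$, then every static score satisfies*

$$\mathrm{AUC}(S)\le\mathrm{AUC}(S_0)+2\sigma\log_2(8/\sigma).$$

The logarithm is necessary, even for additive scores on sparse regular graphs.

**Theorem 6.2.** *For every integer $K\ge2$, there are regular bipartite graphs of arbitrarily small density, with second normalized singular value at most $1/K$, on which some additive score has*

$$\mathrm{AUC}(S)\ge\frac12+\frac{\ln K}{320K}$$

*under uniform sampling. On these graphs, $\mathrm{AUC}(S_0)=1/2$.*

## 7 RELATED WORK

**Classifiers on Concatenated Embeddings.** Levy et al. [9] observe that linear classifiers on concatenated word vectors learn properties of the separate words. Brody et al. [3] identify a related limitation of graph attention, in which all queries rank the keys alike. We quantify the cost of these restrictions under the link prediction protocol of [15].

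**Limits of Link Prediction.** Ran et al. [12] bound the AUC of a topological feature through the pairs that lack it. Hibshman and Weninger [7] derive bounds from graph symmetries. Ghasemian et al. [5] compute optimal AUC values in block models. Aiyappa et al. [1] analyze the degree product under parametric degree laws without assortativity, and propose degree-corrected sampling. To our knowledge, earlier work does not determine the optimum over all embeddings for a given degree distribution, even up to a constant factor.

**Mathematical Tools.** Eq. (4) underlies double cancellation in conjoint measurement [10], and averaging over a cycle of comparisons is familiar from voting paradoxes [14]. Makarov [11] gives sharp bounds for a sum with fixed marginals at a single threshold. In the balanced case, treating each threshold separately gives only $R(t)\ge t^2/2$ and hence $\mathrm{AUC}\le5/6$. Lemma 4.3 combines the extremality of oppositely ordered variables [13] with the Jensen argument behind the Carleman–Knopp inequality [6]. Section 6 uses expander mixing [2] and adapts the dyadic decomposition and Hilbert-matrix example associated with triangular truncation [8].

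## 8 CONCLUSION

This paper bounds the accuracy of linear link prediction from concatenated embeddings, for negatives with independent endpoints. The optimal error for a degree distribution is determined within a factor of $e$, and exactly when one side is balanced. The largest gain over the degree score is determined up to constants by a bound on the second singular value. Our constructions show that good scores exist; we do not claim that training finds them. The exact optimum with two unbalanced sides remains open. In particular, the best constant $C$ in $\mathrm{OPT}\ge CJ$ is known only to lie in $[1/e,1/2]$.

## A PROOFS

**Proof of Theorem 3.1.** Graphs with the same degree distribution have the same profiles. The inequalities therefore follow from Theorems 4.1, 4.4, and 5.1, which are proved below.

If $U$ is balanced, then $F_U(t)=t$, and $h(t)=F_V(1-t)$ is nonincreasing. Thus $J=\int_0^12t\,h(t)\,dt=2I$. Both $\mathrm{OPT}$ and $I$ are unchanged when the sides are swapped, which handles balanced $V$. □

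**Proof of Theorem 4.1.** A non-isolated node $u$ owns $Ld(u)$ cells, and each cell uses $\Delta/d(u)$ copies of it. So $u$ has $N=L\Delta$ copies, each of degree $d(u)$. The same holds on $V$.

Each block has $\Delta$ edges, and hence positive mass $1/n$. The $U$-side of block $i$ has sampling weight

$$\frac{\Delta}{d(u)}\cdot\frac{\mu(u)}{N}=\frac{f_i}{n}.$$

Similarly, the $V$-sides of blocks $s,\dots,n$ have total sampling weight $F_V(1-\frac{s-1}n)$.

An edge of block $l$ has score $w_l>0$. A pair with an isolated endpoint has negative score. Consider a pair whose $U$-endpoint is in block $i$ and whose $V$-endpoint is in block $j$. Its score is at most 0 if $i>j$, and equals $\sum_{s=i}^jw_s$ otherwise. The weights of rank greater than $\mathrm{rk}(l)$ sum to less than $w_l$. Therefore, the pair can tie or beat an edge of block $l$ only if

$$\text{some } s\in[i,j]\text{ has }\mathrm{rk}(s)\le\mathrm{rk}(l). \tag{5}$$

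Fix $i$ and $l$, and let $s\ge i$ be the smallest index with $\mathrm{rk}(s)\le\mathrm{rk}(l)$. If there is none, no pair satisfies Eq. (5). Otherwise, the pairs that satisfy it have negative mass

$$\frac{f_i}{n}F_V\Big(1-\frac{s-1}n\Big)\le\frac{\min\{h_i,h_s\}}n\le\frac{\min\{h_i,h_l\}}n.$$

The first inequality uses $s\ge i$ and the monotonicity of $F_V$ and $f_U$. Summing over $i$ and averaging over $l$ gives

$$\mathrm{Err}(S)\le\frac1{n^2}\sum_{i,l}\min\{h_i,h_l\}.$$

On cell $i$, we have $h_i\le h(t)+\|f_U\|_\infty\|f_V\|_\infty/n$, which proves the theorem. □

**Proof of Lemma 4.2.** Let $\psi(z)=\mathcal P(S<z)+\frac12\mathcal P(S=z)$, which is nondecreasing. Let $B_v=\{v':v'\preceq v\}$, and draw $(u,v)\sim\mathcal P$. Since $\mu(u)=c(u)p(u)$ on non-isolated nodes,

$$\mathrm{Err}(S)\ge\mathbb E\Big[c(u)\sum_{v'}\nu(v')\,\psi(S(u,v'))\Big]\ge\mathbb E\big[c(u)\,\nu(B_v)\,\psi(S(u,v))\big].$$

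The second step uses that $S$ is static.

Given $(u,v)$, put $z=S(u,v)$ and draw:

- $\tau$ uniformly from $[\mathcal P(S<z),\mathcal P(S\le z)]$;
- $x$ uniformly from the interval of $u$;
- $y$ uniformly from $[q(B_v)-q(v),q(B_v)]$.

Each variable is uniform on $[0,1]$ unconditionally. Also, $\mathbb E[\tau\mid u,v]=\psi(z)$ and $f_U(x)=c(u)$. Hence $\mathrm{Err}(S)\ge\mathbb E[\tau f_U(x)\nu(B_v)]$.

Finally, $\nu(B_v)$ is at least the integral of $f_V$ over a set of measure $q(B_v)$. As $f_V$ is nondecreasing, $\nu(B_v)\ge F_V(q(B_v))\ge F_V(y)$. □

**Proof of Lemma 4.3.** Put $Z=f_U(x)F_V(y)$. Let $z^*$ and $h^*$ be the nonincreasing functions on $(0,1)$ with the same distributions as $Z$ and $h$. The profiles are positive step functions, so all logarithms below are integrable.

For real $\theta$,

$$\mathbb E(\ln Z-\theta)_+=\int_{\mathbb R}\Pr\big[\ln f_U(x)>s,\ \ln F_V(y)>\theta-s\big]\,ds.$$

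Up to null sets, the two events have the forms $x>x_0$ and $y>y_0$, with $x_0,y_0\in[0,1]$. Their intersection has probability at least $(1-x_0-y_0)_+$, with equality when $y=1-x$. Thus

$$\int_0^1(\ln z^*-\theta)_+\ge\int_0^1(\ln h^*-\theta)_+.$$

Every integrable nonincreasing function $g$ satisfies $\int_0^rg=\inf_\theta\{r\theta+\int_0^1(g-\theta)_+\}$. It follows that

$$\int_0^r\ln\frac{z^*}{h^*}\ge0\qquad(0<r\le1). \tag{6}$$

Jensen's inequality and Eq. (6) give

$$\int_0^rt\,\frac{z^*(t)}{h^*(t)}\,dt\ \ge\ r\exp\Big(\frac1r\int_0^r\ln t\,dt+\frac1r\int_0^r\ln\frac{z^*}{h^*}\Big)\ \ge\ \frac{r^2}{e}.$$

Let $r(\theta)$ be the measure of $\{h>\theta\}$. Then $h^*(t)=\int_0^\infty\mathbf 1[t<r(\theta)]\,d\theta$ almost everywhere, and $J=\int_0^\infty r(\theta)^2\,d\theta$. By the rearrangement inequality, $\mathbb E[\tau Z]$ is smallest when its two factors are oppositely ordered. Therefore,

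$$\mathbb E[\tau Z]\ge\int_0^1t\,z^*(t)\,dt=\int_0^\infty\!\!\int_0^{r(\theta)}t\,\frac{z^*(t)}{h^*(t)}\,dt\,d\theta\ge\frac Je.\qquad\square$$

**Proof of Proposition 4.5.** Run the construction with $\mathrm{rk}(i)=i$. Eq. (5) then requires $i\le l$ and $j\ge i$, so the error is at most $n^{-2}\sum_{i\le l}h_i$. Letting $L\to\infty$ shows that, for all profiles,

$$\mathrm{OPT}\le\int_0^1(1-t)h(t)\,dt. \tag{7}$$

Consider $f_U(t)=f_V(t)=\lambda e^{\lambda t}/(e^\lambda-1)$. Then

$$h(t)=\kappa\big(1-e^{-\lambda(1-t)}\big),\qquad\kappa=\frac{\lambda e^\lambda}{(e^\lambda-1)^2}.$$

As $\lambda\to\infty$, we have $J/\kappa\to1$, while the integral in Eq. (7) is at most $\kappa/2$. Since $F_U\le f_U/\lambda$, we also have $I\le\kappa/\lambda$.

For fixed $\lambda$, approximate this density uniformly by a nondecreasing step function with equal cells, positive rational values, and integral 1. Such a function is a profile under uniform sampling. To realize it, give each cell its own regular bipartite graph, with equal edge counts and degrees inversely proportional to the step values. The quantities $I$, $J$, and the integral in Eq. (7) are continuous under uniform approximation, which completes the proof. □

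**Proof of Theorem 5.1.** Draw three independent labeled positive pairs $(u_i,v_i,\xi_i)$, with indices modulo 3. Define the keys

$$X_i=\big(S(u_i,v_i),\,\xi_i\big),\qquad Y_i=\big(S(u_{i+1},v_{i+2}),\,\xi_{i+1}\big).$$

By Eq. (4), $\sum_iX_i=\sum_iY_i$ in $\mathbb R^2$. Lexicographic order respects addition, and almost surely $X_i\ne Y_i$ for all $i$. Hence, almost surely, $Y_i>X_i$ for at least one $i$.

Let $\mathcal E_i$ be the event that $X_i$ has recall at most $t$. The pair $(u_{i+1},v_{i+2})$ has distribution $p\otimes q$, and this pair, its label, and $X_i$ are independent. Weighting by $c(u_{i+1})c(v_{i+2})$ turns $p\otimes q$ into the restriction of $\mathcal N$ to non-isolated nodes. Thus, for each $i$,

$$\int_0^tR\ge\mathbb E\big[c(u_{i+1})\,c(v_{i+2})\,\mathbf 1[\mathcal E_i]\,\mathbf 1[Y_i>X_i]\big].$$

Put $x_\alpha=p(\{u:c(u)\le\alpha\})$ and $y_\beta=q(\{v:c(v)\le\beta\})$. Summing over $i$, and then using independence and the union bound, we obtain

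$$\begin{aligned}
3\int_0^tR&\ge\mathbb E\Big[\mathbf 1[\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3]\cdot\min_ic(u_i)\cdot\min_ic(v_i)\Big]\\
&=\int_0^\infty\!\!\int_0^\infty\Pr\big[\mathcal E_1,\ c(u_1)>\alpha,\ c(v_1)>\beta\big]^3\,d\alpha\,d\beta\\
&\ge\int_0^\infty\!\!\int_0^\infty(t-x_\alpha-y_\beta)_+^3\,d\alpha\,d\beta.
\end{aligned}$$

We have $F_U(x)=\int_0^\infty(x-x_\alpha)_+\,d\alpha$, and likewise for $F_V$. Also,

$$\int_0^t(x-x_\alpha)_+(t-x-y_\beta)_+\,dx=\tfrac16(t-x_\alpha-y_\beta)_+^3.$$

The last double integral therefore equals $6\int_0^tF_U(x)F_V(t-x)\,dx=3\int_0^tR_0$. This proves the first claim, and $t=1$ gives $\mathrm{Err}(S)\ge2I$.

For AUC-PR, differentiation gives $R_0(t)=\iint(t-x_\alpha-y_\beta)_+^2\,d\alpha\,d\beta$. So $R_0$ is convex with $R_0(0)=0$, and $R_0(t)/t$ is nondecreasing. Write

$$\frac{t}{t+\gamma R_0}-\frac{t}{t+\gamma R}=\omega(t)\,(R-R_0),\qquad \omega(t)=\frac{\gamma}{(1+\gamma R_0(t)/t)\,(t+\gamma R(t))}.$$

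The function $\omega$ is nonnegative and nonincreasing, so every set $\{\omega>\theta\}$ is an initial interval. The left side is bounded, so Fubini's theorem applies. By the first claim,

$$\int_0^1\omega\,(R-R_0)=\int_0^\infty\!\!\int_{\{\omega>\theta\}}(R-R_0)\,dt\,d\theta\ge0.\qquad\square$$

**Proof of Corollary 5.2.** Here $R_0(t)=t^2$, and Theorem 5.1 gives both bounds. On the $i$-th of $n$ identical bicliques, set $a=b=-3^i$. A pair can tie or beat an edge of biclique $l$ only if both endpoints lie in the first $l$ bicliques. Hence $R(t)\le(t+1/n)^2$. Substituting into Eq. (2) and letting $n\to\infty$ proves sharpness. □

**Proof of Corollary 5.3.** Let $\delta_U=\frac12\|p-\mu\|_1$ and $\delta_V=\frac12\|q-\nu\|_1$. Since

$$x-F_U(x)\le\int_0^1(1-f_U)_+=\delta_U,$$

we have $F_U(x)\ge(x-\delta_U)_+$, and similarly for $V$. For every split, Theorem 5.1 thus gives $\mathrm{Err}(S)\ge(1-\delta_U-\delta_V)_+^3/3$ for all additive $S$.

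Let the input have $M$ edges and degrees $d'(u)$. The test degree of $u$ is hypergeometric, with mean $\eta d'(u)$ and variance at most $\eta(1-\eta)d'(u)$. By Cauchy–Schwarz,

$$\mathbb E\,\delta_U\le\frac{\sum_u\sqrt{\eta(1-\eta)d'(u)}}{2\eta M}\le\frac12\sqrt{\frac{1-\eta}{\eta\,\bar d_U}}.$$

The same holds for $V$. The function $z\mapsto(1-z)_+^3$ is convex and nonincreasing, so Jensen's inequality completes the proof. □

**Proof of Theorem 6.1.** Let $\mathcal P_0=p\otimes q$. The normalized matrix has entries $\mathcal P(u,v)/\sqrt{p(u)q(v)}$ and top singular vectors $\sqrt p,\sqrt q$. Hence, for all functions $\phi$ on $U$ and $\chi$ on $V$,

$$\big|\mathbb E_{\mathcal P}[\phi\chi]-\mathbb E_{\mathcal P_0}[\phi\chi]\big|\le\sigma\sqrt{\mathbb E_p[\phi^2]\;\mathbb E_q[\chi^2]}. \tag{8}$$

Put $\varepsilon=\sigma\log_2(8/\sigma)$. We claim that $|\mathcal P(T)-\mathcal P_0(T)|\le\varepsilon$ whenever every row of $T\subseteq U\times V$ is a prefix of one fixed order on $V$.

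Generate $y$ from $v$ using this order, as in the proof of Lemma 4.2. Let $z(u)$ be the $q$-mass of row $u$. Almost surely, $(u,v)\in T$ exactly when $y<z(u)$.

Suppose that each $u$ is assigned a set $A(u)$ that is either empty or a dyadic interval of length $2^{-\ell}$. For each such interval $A$, apply Eq. (8) to $\phi(u)=\mathbf 1[A(u)=A]$ and $\chi(v)=\Pr[y\in A\mid v]$. Here $\mathbb E_q[\chi^2]\le\mathbb E_q[\chi]=2^{-\ell}$. The probabilities of $y\in A(u)$ under $\mathcal P$ and $\mathcal P_0$ thus differ by at most

$$\sigma\sum_A\sqrt{p(\{u:A(u)=A\})\,2^{-\ell}}\le\sigma.$$

Take $L=\lceil\log_2(1/\sigma)\rceil$. The interval $[0,z(u))$ splits into at most one dyadic interval of each length $2^{-1},\dots,2^{-L}$, and a remainder inside a dyadic interval of length $2^{-L}$. Under either distribution, the remainder has probability in $[0,2^{-L}+\sigma]$. The total difference is at most $(L+1)\sigma+2^{-L}\le\varepsilon$, proving the claim.

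For a static score, the claim applies to all sets $\{S>z\}$ and $\{S\ge z\}$. Averaging over the score $z$ of a negative pair gives $|\mathrm{AUC}(S)-\mathrm{AUC}_0(S)|\le\varepsilon$, where $\mathrm{AUC}_0$ uses positives from $\mathcal P_0$.

The score $S_0$ is static and is the likelihood ratio of $\mathcal P_0$ to $\mathcal N$. By the Neyman–Pearson lemma, it maximizes $\mathrm{AUC}_0$. Therefore,

$$\mathrm{AUC}(S)\le\mathrm{AUC}_0(S_0)+\varepsilon\le\mathrm{AUC}(S_0)+2\varepsilon.\qquad\square$$

**Proof of Theorem 6.2.** Put $n=10K$. Define a $2n\times2n$ matrix $\mathbf M$ by $\mathbf M[i,j]=1/k$ when $i,j\le n$ and $j-i\equiv k\pmod n$ with $1\le|k|\le K$. All other entries are zero. Every row and column sums to zero.

The nonzero block is circulant, so its singular values have the form $2|\sum_{k=1}^K\sin(k\theta)/k|$ with $\theta\in[0,\pi]$. For $\theta>0$, the terms with $k\le1/\theta$ contribute at most 1 to the sum. Sums of $\sin(k\theta)$ over consecutive $k$ are at most $1/\sin(\theta/2)\le\pi/\theta$ in absolute value. By summation by parts, the remaining terms contribute at most $\pi$. Hence $\|\mathbf M\|_2\le2(1+\pi)$.

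*The graph.* Take any prime $Q>\max\{2\cdot K!,\,K^2\}$. For $\alpha\in\mathbb F_Q$, form a bipartite graph on two copies of $\mathbb F_Q^2$ by joining $(x_1,x_2)$ to $(y_1,y_2)$ when $x_2+y_2-x_1y_1=\alpha$. These point–line incidence graphs are $Q$-regular and edge-disjoint.

Two distinct left nodes have one common neighbor if their first coordinates differ, and none otherwise. The Gram matrix of the rows is therefore $Q\mathbf I+\mathbf 1\mathbf 1^\top$ minus a positive semidefinite matrix. So each graph has norm at most $\sqrt Q$ on vectors of sum zero.

Give each side $2n$ groups, each a copy of $\mathbb F_Q^2$. Between groups $i$ and $j$, place $K!\,(1+\mathbf M[i,j])$ of these graphs, which is an integer between 0 and $2\cdot K!$. The result is simple and regular, with degree $2nQ\cdot K!$ and density $K!/Q$.

The normalized matrix splits over two orthogonal subspaces. On vectors constant on each group, it acts as $(\mathbf 1\mathbf 1^\top+\mathbf M)/(2n)$. On vectors summing to zero on each group, its norm is at most $Q^{-1/2}$, because the block norms have row and column sums at most $Q^{-1/2}$. Its second singular value is thus at most

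$$\max\{(1+\pi)/n,\ Q^{-1/2}\}\le1/K.$$

*The score.* On group $i\le n$, set $a=-i$ and $b=i$. On the other groups, set both to zero. Let $\Psi(z)=\mathcal N(S<z)+\frac12\mathcal N(S=z)$. Since $\mathcal N(S=0)\ge1/4$, we have $\Psi(k)-\Psi(-k)\ge1/4$ for every $k>0$.

The group pair $(i,j)$ has positive mass $(1+\mathbf M[i,j])/(4n^2)$ and negative mass $1/(4n^2)$. Also, $\mathrm{AUC}(S)=\mathbb E_{\mathcal P}\Psi(S)$ and $\mathbb E_{\mathcal N}\Psi(S)=1/2$. Consequently,

$$\begin{aligned}
\mathrm{AUC}(S)-\frac12&=\frac1{4n^2}\sum_{k=1}^K\frac{(n-k)\big(\Psi(k)-\Psi(-k)\big)-k\big(\Psi(n-k)-\Psi(k-n)\big)}{k}\\
&\ge\frac1{4n^2}\sum_{k=1}^K\frac{n-5k}{4k}\ \ge\ \frac{\ln K}{32n}\ =\ \frac{\ln K}{320K}.\qquad\square
\end{aligned}$$
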